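# Permanent coexistence of synchronous and desynchronized firing in random networks with strong, fast inhibition

Claude

*Autonomous unpublished manuscript*

**Abstract.** For leaky integrate-and-fire oscillators with $K$ random inhibitory inputs each, we prove that stable synchrony coexists with desynchronized low-rate firing that lasts forever in the finite, deterministic network. This holds with high probability for large $K$, total coupling $g\asymp K^\gamma$ with $0<\gamma<1$, and delays $\tau\asymp K^{-\beta}\ll\sqrt{g/K}$, where $\ll$ means smaller by a power of $K$. If $\gamma>1/3$ and $\tau\ll K^{-1/3}$, only an exponentially small fraction of initial phases ever synchronizes. We also locate the switch between the two states. For $g\tau\gg1$, random phase perturbations of amplitude $\Delta\gg\max\{\tau,K\tau^3\}$ destroy synchrony permanently, whereas those with $\Delta\ll\max\{\tau,K\tau^3\}$ decay. Decay is proved for networks of at most $\exp(K^c)$ units and nonresonant exponents.

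---

A network of identical units can support several kinds of collective activity at the same parameters. Local stability analysis examines one of them at a time. It does not tell which one a typical initial state selects, how large a perturbation is needed to change the selection, or whether a long-lived state eventually gives way to another.

Pulse-coupled oscillators [1] with delayed inhibition raise all three questions. Timme, Wolf, and Geisel [2] proved that synchrony is stable for any connectivity with normalized input strengths, and asymptotic stability was later established for strongly connected networks [3]. In simulations of strongly coupled random networks, Ref. [2] also found an irregular balanced state of the kind described by mean field theory [4,5]. Small random perturbations of synchrony decayed, large ones led to the irregular state, and the basin of synchrony grew with the delay.

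Simulations cannot show that this coexistence is permanent. Irregular firing in such networks is typically a transient that ends on a periodic orbit, after a time that can be exponential in the network size [6–8]. Mean field theory takes the size to infinity first and does not see that end. Rigorous results on basins concern other systems, such as oscillators with type II phase responses [9] or global excitatory coupling [10]. The kinetic limit of balanced networks in Ref. [11] concerns noisy, globally coupled units over finite times.

In this Letter, we prove that the coexistence is permanent for large in-degree, strong inhibition, and short delay. We control every time window of a finite network with fixed connections, and we determine the exponents of the switching thresholds for two kinds of perturbation. By *desynchronized* firing we mean that only a vanishing fraction of the oscillators fires in any interval as long as the synchronous period. We make no claim about the interval statistics of single oscillators.

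We consider $N$ integrate-and-fire oscillators with $\dot V_i=I-V_i$, threshold $1$, reset $0$, and fixed $I>1$. Oscillator $i$ has $K\le N$ inputs $J_{i1},\dots,J_{iK}$. All $J_{ia}$ are drawn independently and uniformly from $\{1,\dots,N\}$, so repeated inputs and self-connections are allowed. After a delay $\tau$, a spike changes the potential at the end of each outgoing connection by $\varepsilon/K<0$. We put

$$u_i=\frac{I-V_i}{I-1},\qquad \rho=\frac I{I-1},\qquad b=\rho-1,\qquad g=\frac{|\varepsilon|}{I-1}.\tag{1}$$

Then $\dot u_i=-u_i$ between events. When $u_i$ reaches $1$, the oscillator fires and $u_i$ jumps by $b$. Each received pulse adds $g/K$. We take $u_i$ left-continuous, so an oscillator fires even if a pulse arrives just as it reaches threshold. The synchronous state has period $\ln(\rho+ge^\tau)$.

We perturb synchrony at time $0$, with no pulse in transit, in one of two ways. Both are independent of the connections.

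**(R) Random phases.** $u_i(0)=e^{\theta_i}$, with independent $\theta_i$ uniform on $[0,\Delta]$ and $0<\Delta\le\ln\rho$. For $\Delta=\ln\rho$ the phases are uniform on the whole free cycle.

**(P) Partial pulse.** A set $F$ of $M=\lceil N/g\rceil$ oscillators is brought to threshold. With $L=\ln K$ and $\eta=\tau/L$, we allow any $u_i(0)\in[1,1+\eta]$ on $F$ and any $u_i(0)\in[\rho-\eta,\rho]$ off $F$.

We let $K\to\infty$ with

$$g\asymp K^\gamma,\qquad \tau\asymp K^{-\beta},\qquad \Delta\asymp K^{-\delta},\qquad 0<\gamma<1,\quad\beta>0,\quad\delta\ge0.\tag{2}$$

Here $\asymp$ denotes equality up to constant factors. Pulses of size $K^{-1/2}$, as in Ref. [4], correspond to $\gamma=1/2$. Throughout, $K$ is sufficiently large, and the positive constants $c,C$ depend only on $I$ and on the exponents and constants in (2).

**Theorem 1 (return to synchrony).** *There is $c>0$ such that, for $K\le N\le\exp(K^c)$, the network converges to the synchronous state with probability tending to one in each of these cases:*

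1. *(P) with $\beta<(1-\gamma)/2$;*
2. *(R) with $\delta>\beta$;*
3. *(R) with $\delta>3\beta-1$ and $\beta<\gamma$, provided that $\beta/(\gamma-\beta+\delta)$ is not an integer (nonresonance).*

**Theorem 2 (permanent desynchronization).** *Let $\beta>(1-\gamma)/2$ and let $N\ge K$ be arbitrary. Start from (P), or from (R) with $\delta<\min\{\beta,3\beta-1\}$. With probability at least $1-e^{-cN/g}$, the following hold for all $T\ge\ln K$:*

1. *Every interval of length $T$ in $[\tau,\infty)$ contains at most $CTN/g$ spikes. In particular, the network never synchronizes.*
2. *The interval $[0,T]$ contains at least $TN/(3g)$ spikes.*

*On the same event, both statements hold for all initial states allowed in (P). They also hold for all forced dynamics $\dot u_i=-u_i+f_i(t)$ with measurable $|f_i|\le\tau$ and $f_i(t)=0$ for $t<1$. The $f_i$ may depend on the connections and on the trajectory.*

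The mean rate thus stays of order $1/g$, so that recurrent inhibition is of the order of the drive, as in a balanced state. The synchronous rate is about $1/\ln g$. For $\beta<\gamma$, the theorems place the switching amplitude at

$$\Delta_c=\max\{\tau,K\tau^3\}$$

on the level of exponents. For $1/3<\gamma<1$ they give the following scheme, where the entries "synchrony" carry the restrictions of Theorem 1.

| delay | uniformly random phases | partial pulse |
|---|---|---|
| $\tau\gg\sqrt{g/K}$ | synchrony | synchrony |
| $K^{-1/3}\ll\tau\ll\sqrt{g/K}$ | synchrony | desynchronized forever |
| $\tau\ll K^{-1/3}$ | desynchronized forever | desynchronized forever |

In the last row, Markov's inequality shows that, for all but a fraction $e^{-cN/g}$ of the networks, the basin of synchrony occupies at most a fraction $e^{-cN/g}$ of the initial phases.

Both thresholds have the same origin. If a fraction $q\ge1/g$ of the network fires together, the fluctuating numbers of inputs blur the next threshold crossings by about $(Kq)^{-1/2}$. When this blur exceeds $\tau$, inhibition from the earliest oscillators arrives in time to hold back the others. Perturbation (R) has $q=\tau/\Delta$, and (P) has $q\approx1/g$.

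We first prove Theorem 1. The variables $w_i=e^tu_i$ are constant between events, and $i$ fires when $e^t$ reaches $w_i$. A spike at time $s$ adds $be^s$ to the sender's variable and later $(g/K)e^{s+\tau}$ along each connection. We begin with a version of the local result of Refs. [2,3].

**Lemma 1.** *With probability tending to one, every state with no pulse in transit and $\max_iw_i<e^\tau\min_iw_i$ converges to synchrony.*

*Proof.* All oscillators fire before the first pulse arrives. All pulses arrive before anyone fires again, since $2\tau<\ln\rho$. One cycle therefore maps $w$ to $\rho w+ge^\tau Pw=(\rho+ge^\tau)Aw$, where $P_{ij}=|\{a:J_{ia}=j\}|/K$. The matrix $A$ is stochastic with positive diagonal. Hence the hypothesis is preserved, and $A^kw$ tends to a constant vector if $A$ has only one closed class. Otherwise some $k\le N/2$ oscillators draw all their inputs from among themselves. This has probability at most $\sum_{k\le N/2}\binom Nk(k/N)^{Kk}\le\sum_{k\ge1}(e2^{1-K})^k\to0$. ∎

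This settles case 2, and (R) whenever $\Delta<\tau$.

For the other cases, rank the oscillators by the time of their first spike. Ties, and oscillators that never fire, are ordered by index. Because of the delay, the oscillator of rank $k+1$ is determined by the initial state and the outgoing connections of the first $k$. Given these data, each input not yet revealed equals that oscillator with probability $1/(N-k)$, independently of the others. The ranks of the $J_{ia}$ are therefore independent and uniform.

Let $d_i(k)$ count the inputs of $i$ with rank at most $k$. Fix a small $\kappa>0$ and let $\ln N\le K^{\kappa/2}$. By Bernstein's inequality, except with probability $2N^2e^{-K^\kappa/4}$,

$$|d_i(k)-Kk/N|\le K^\kappa\big(1+\sqrt{Kk/N}\big)\qquad\text{for all }i,k.\tag{3}$$

In case 1, take $3\kappa<1-\gamma-2\beta$. Only $F$ fires before time $2\tau$, and

$$w_i(2\tau)=\rho+O(\eta)+(g/K)e^\tau d_i(M)\,(1+O(\eta)).$$

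By (3), these numbers differ by $O(\eta)=o(\tau)$, and Lemma 1 applies.

In case 3 we may assume $\Delta\ge\tau$. Take $3\kappa<1-3\beta+\delta$, and put $\alpha=\gamma-\beta+\delta>0$ and $D=e^\Delta-1\le b$. Chernoff's bound on cells of length about $\eta/3$ shows that, with probability tending to one, every subinterval of $[1,1+D]$ of length $y\ge\eta$ contains $\asymp Ny/\Delta$ initial values. Given this and (3), the rest of the argument is deterministic.

The dynamics proceeds in stages. At the start $s$ of a stage, no pulse is in transit and no oscillator has fired twice. Put $p_i=u_i(0)+be^{s_i}$ if $i$ fired at time $s_i$, and $p_i=u_i(0)$ otherwise. We assume inductively that there are $E\ge1$ and $1\le a\le1+\min\{\tau E,D/2\}$ such that only oscillators with $u_i(0)<a$ have fired, and

$$|w_i(s)-E-(p_i-a)|\le\eta E,\qquad w_i(s)\ge(1-\eta)E\qquad\text{for all }i.\tag{4}$$

This holds at $s=0$ with $E=a=1$. Define

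$$t=\ln E,\qquad s'=t+3\tau,\qquad q=\min\{1,\tau E/\Delta\},\qquad a'=a+(e^\tau-1+5\eta)E.$$

Note that $a'\le1+3\tau E$ and $gq\ge cK^\alpha$. Since $Kq\eta^2\ge cK^{3\kappa}/L^2$, Eq. (3) gives

$$d_i(k)=Kk/N+o(\eta)Kq\qquad\text{for }k\le CqN.\tag{5}$$

By (4), no spike of this stage precedes $t-2\eta$. So every oscillator with $\ln w_i(s)<t+\tau-2\eta$ fires at time $\ln w_i(s)$. This includes all those with $p_i\le a+\tau E/2$. Those with $p_i\ge a'$ cannot fire by time $t+\tau+2\eta$. Hence the number of first spikes in the stage up to that time is $\asymp qN$, and their ranks are at most $CqN$.

At least $cqN/L$ of these first spikes occur by time $t+2\eta$, namely those with $a\le u_i(0)\le a+\eta E$. By (5), the first spikes up to that time raise every $w_i$ by at least $cgqE/L\ge4\tau E$. Since $1-\eta+4\tau>e^{3\tau}$, nobody fires in $(t+\tau+2\eta,s']$. Thus each oscillator fires at most once in the stage, and no pulse is in transit at $s'$.

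The first spikes of the stage occupy an interval of ranks. Their weights $e^{s_j+\tau}\le2E$ are monotone in the rank. Summation by parts and (5) show that their pulses add to every $w_i$ the amount

$$G(1+o(\eta)),\qquad G=\frac gN\sum_je^{s_j+\tau}\asymp gqE.\tag{6}$$

Suppose that $\tau E<D/8$. Then $a'\le1+D/2<\rho$, whereas $p_i\ge\rho$ for every oscillator that fired earlier. So all spikes of the stage are first spikes. With $E'=G+e^\tau E$ and the updated values $p_i'$, Eqs. (4) and (6) give

$$w_i(s')-E'-(p_i'-a')=O(\eta E)+o(\eta)G=o(\eta)E'.$$

An oscillator that did not fire had $w_i(s)\ge Ee^{\tau-2\eta}$, and one that fired exceeds this value after its reset. Hence $w_i(s')\ge(1-\eta)E'$. The hypothesis therefore holds again with $s',E',a'$, and $E'\asymp K^\alpha E^2$. After a bounded number of stages we reach $\tau E\ge D/8$. Up to and including that stage, the scale of stage $k$ is

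$$E_k\asymp K^{\alpha(2^{k-1}-1)}.\tag{7}$$

In this last stage, $q\ge1/8$, so (5) holds for all ranks. The oscillators that fired in an earlier stage $j$ have $p_i-a\asymp E_j$, because $a\le1+b/2$. By (7) and nonresonance, $\tau E/E_j$ is of the order of a nonzero power of $K$. If the power is negative, none of them fires. If it is positive, all of them fire in $[t-2\eta,t+2\eta]$. Since they form an interval of ranks, their pulses then add the same amount to every $w_i$, up to $O(\eta gE)$.

The old values $w_i(s)$ and the resets contribute $O(E)$, which is $o(\eta gE)$ because $\beta<\gamma$. Together with (6), this gives $\max_iw_i(s')/\min_iw_i(s')=1+O(\eta)<e^\tau$. Lemma 1 completes the proof of Theorem 1. ∎

Theorem 2 requires a different method, because every connection may be used infinitely often. We describe each possible first step towards synchrony by a finite record, and show that the network is unlikely to be compatible with *any* such record. First-moment counts of vertex labelings are a familiar tool for random graphs [12]. Here a plain count fails, since naming the oscillators that fire together costs too much. We recover this cost from the requirement that all other oscillators stay below threshold.

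Let $h=\frac12\min\{1,\ln\rho\}$. Two spikes of one oscillator are more than $h$ apart, also under forcing. So $x_j(t)=\sum_{s<t}e^{-(t-s)}$, summed over the spikes of $j$, is at most $C$. Integration gives

$$u_i(t)=e^{-t}u_i(0)+bx_i(t)+\frac gK\sum_{a=1}^Kx_{J_{ia}}(t-\tau)+r_i(t),\qquad|r_i|\le\tau.\tag{8}$$

Always $u_i\ge1$. If $i$ fires in $[t,t+2\tau]$, then $u_i(t)\le1+C\tau$.

We use two properties of the connections, counted with multiplicity.

**(G1)** For every set $S$ of $8M$ oscillators, fewer than $M$ oscillators have at most $4K/g$ inputs from $S$.

**(G2)** Every set $S$ has at most $2K(|S|+\lceil M/L\rceil)$ outgoing connections.

By Chernoff's bound and a union bound, they fail with probabilities at most $(eg)^{9M}e^{-MK/g}$ and $\sum_{k\ge M/L}(egL)^ke^{-Kk/3}$. Both are below $e^{-M}$.

Statement 2 follows at once. Divide time into *layers* $[kh,(k+1)h)$, and let $\mathcal N$ be the number of spikes in $[0,T]$. Integrate the equations of motion, sum over $i$, and apply (G2) in each layer. Since $u_i\ge1$,

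$$(1-\tau)NT\le\rho N+(b+2g)\mathcal N+2g\lceil M/L\rceil(T/h+1).$$

For $T\ge L$ this gives $\mathcal N\ge NT/(3g)$.

To prove statement 1, we isolate the events that could produce many spikes. If a layer contains at least $8M$ spikes, let $t_0$ be the time of the $8M$th. The spikes of the layer in $[t_0,t_0+\tau]$ form its *volley*, which *starts* at $t_0$. Spikes outside volleys are *stray*.

Each layer contains at most $9M$ stray spikes. Indeed, let $S$ be the senders of its first $8M$ spikes. By (8), an oscillator that fires in the layer after $t_0+\tau$ has at most $(1+\tau)e^hK/g\le4K/g$ inputs from $S$, so (G1) applies.

The first layer is treated separately. Call the spikes in $[0,\tau)$ *initial*, and let $F$ be their senders. In (P), this is the given set, and the first layer contains no other spike. In (R), $F=\{i:\theta_i<\tau\}$, and we claim that, except with probability $e^{-cM}$,

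$$|F|\le2N\tau/\Delta+M,\qquad\text{and the first layer has at most }CLM\text{ other spikes.}\tag{9}$$

The first bound is Bernstein's inequality. For the second it suffices to consider the volley.

If $g\tau\ge40\Delta$, then except with probability $e^{-cM}$ at least $8M$ phases lie in $[0,20\Delta/g]$ and at most $40M$ lie in $[\tau,\tau+20\Delta/g]$. Thus $t_0\le20\Delta/g$. Inhibition only delays spikes, so the volley has at most $40M$ members outside $F$.

If $g\tau<40\Delta$, round all times down to multiples of $\tau$. There are at most $e^{CLM}$ choices for the rounded start $t$ and the list of fewer than $8M$ spikes before $t$. Fix one choice. An unlisted oscillator can join the volley only if $|e^{-t}u_i(0)+Y_i-1|\le C\tau$, where $Y_i$ is its input computed from the list. These events are independent. Each has probability at most $C\tau/\Delta\le C/g$, because $u_i(0)$ has density at most $1/\Delta$. The probability that at least $LM$ of them occur is at most $(C/L)^{LM}$. A union bound proves (9).

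From now on we condition on $F$. We count the noninitial spikes of the first layer as stray, and reserve the word volley for later layers. Fix $\zeta>0$ with

$$5\zeta<\min\{\gamma,\ 1-\gamma,\ \beta,\ 2\beta+\gamma-1\},\qquad\text{and in (R) also }5\zeta<3\beta-1-\delta.\tag{10}$$

Choose a multiple $\ell$ of $h$ with $L\le\ell\le CL$ and $ge^{-\ell}\le\tau$. *Block* $p$ is the interval $[p\ell,(p+1)\ell)$. It contains at most $CLM$ stray spikes.

A volley spike is *quick* if its sender also took part in a previous volley that started less than $\zeta L/2$ earlier. Let $U_p$ be the set of senders of volley spikes in block $p$, and $Q_p\subset U_p$ the set of senders of quick ones. Both are empty for $p=-1$.

Let $n$ be a large constant integer, to be fixed below, and put $m=\lceil n^2LM\rceil$. Constants that depend on $n$ are written $C_n$. We call $p$ *calm* if

$$|U_p\cup\dots\cup U_{p+n-1}|<m,\qquad|Q_p\cup\dots\cup Q_{p+n-1}|<m/L.\tag{11}$$

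We shall show that $0$ is calm and that every calm $p$ is followed by a calm $p'\in(p,p+n]$. This implies statement 1. Every block $j$ then has $|U_j|<m$ and $|Q_j|<m/L$. An oscillator outside $Q_j$ joins at most $C$ volleys of the block, and one in $Q_j$ joins at most $CL$. So every block contains at most $C_nLM$ noninitial spikes.

Given a calm $p$, the sets $U_{j-1}\setminus(U_j\cup\dots\cup U_{p+n-1})$ with $p<j\le p+n$ are disjoint. One of them therefore has fewer than $m/n$ elements. Let $p'$ be its index $j$. At the beginning of the induction, let $p'=0$.

Suppose that $p'$ is not calm. Go through the volley spikes from block $p'$ onward, one volley after another. Let $W$ collect their senders, and $Q$ the senders of the quick ones. Stop as soon as $|W|=m$ or $|Q|\ge m/L$. If $p'>0$, this happens after block $p+n-1$, because $p$ is calm. In all cases,

$$|U_{p'-1}\setminus W|<m/n,\qquad|Q\cup Q_{p'-1}|\le2m/L+1.\tag{12}$$

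The *record* of this event covers the time from the beginning of block $p'-1$ to the last volley visited. It lists:

- the start times of the volleys;
- the stray spikes with their senders;
- the volley spikes of block $p'-1$, and those visited afterwards, with their senders and volleys;
- the sets $W$ and $Q$.

All times are rounded down to multiples of $\tau$. The rounded starts of the visited volleys are marked as *check times*. The record is *early* if $p'=0$ and *late* otherwise. In a late record, time is measured from the rounded beginning of block $p'-1$, and $p'$ is forgotten. Thus only finitely many records can arise for the given $F$, over all networks, initial states, and forcings that satisfy the bounds above. One union bound over these records will cover all times.

We count records using $\sum_{k\le r}\binom Xk\le(eX/r)^r$. The start times and their marks allow $e^{C_nL^2}$ choices. There are at most $CnLM$ stray spikes, among $CnLN/\tau$ pairs of sender and time, giving at most $e^{CnL^2M}\le e^{CLm/n}$ choices. In a given volley, an oscillator is absent or has one of two rounded times. By (12), the set $U_{p'-1}\setminus W$ and its spikes therefore allow at most $e^{CLm/n}3^{(\ell/h)m/n}\le e^{CLm/n}$ choices. The set $W$ allows $e^{CLm}$ choices, and each of its members at most $e^{C_nL}$ spike patterns. Hence

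$$\#\{\text{records}\}\le e^{C_nLm}.\tag{13}$$

A member of $W$ outside $Q\cup Q_{p'-1}$ appears in at most $C_n$ volleys, so it has only $L^{C_n}$ patterns. By (12), the choice of $Q$, of the other members, and of their patterns costs at most $e^{C_nm}$. Thus

$$\#\{\text{records with }|W|=m\}\le\binom Nm\,e^{CLm/n}\,L^{C_nm},\tag{14}$$

where $C$ does not depend on $n$.

We next fix a record and bound the probability that it occurs. Define $\tilde x_j$ like $x_j$, using the recorded spikes. In an early record, also include a spike at time $0$ for each $j\in F$. Let $R_i$ be $b$ times the part of $\tilde x_i$ due to noninitial spikes, and put

$$\tilde u_i(t)=e^{-t}z_i+R_i(t)+Y_i(t),\qquad Y_i(t)=\frac gK\sum_{a=1}^K\tilde x_{J_{ia}}(t-\tau).\tag{15}$$

In late records, $z_i=0$. In early records, $z_i=u_i(0)$ if $i\notin F$ in (R), and $z_i=\rho$ otherwise. For $i\in F$, this value accounts for the initial reset.

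Because the record is fixed, the functions $\tilde u_i$ are independent. The $z_i$ with $i\notin F$ have the law of a common variable $z$, which every $z_i$ dominates stochastically. The least value $z_0$ of $z$ is $0$, $e^\tau$, or $\rho$, and $\mathbb P(z\le z_0+r)\ge cr$ for $0\le r\le1$.

Suppose that the record occurs. At a check time, the terms of (8) that were omitted total at most $C(\tau+ge^{-\ell})\le C\tau$. Rounding multiplies each weight by a factor in $[e^{-\tau},1]$. It does not change which pulses have arrived, since check times are multiples of $\tau$. Hence $e^{-\tau}u_i-C\tau\le\tilde u_i\le u_i+C\tau$. With a suitable $\lambda=C\tau$, it follows that

$$\begin{aligned}&\tilde u_i(t)\ge1-\lambda&&\text{for all }i\text{ and all check times }t,\\&|\tilde u_i(t)-1|\le\lambda&&\text{if }i\text{ is listed in the volley with check time }t.\end{aligned}\tag{16}$$

Every $i\in Q$ is listed at a check time with $R_i(t)\ge cK^{-\zeta/2}\ge K^{-\zeta}$.

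Let $Y(t)$ have the common law of the $Y_i(t)$, independently of $z$, and define

$$\pi=\max_{\text{check times }t}\mathbb P\big(e^{-t}z+Y(t)<1-\lambda\big).$$

Since $|F|=o(N)$, at least $N/2$ oscillators are outside $F$ and absent from the record. The probability that all of them satisfy (16) is at most

$$e^{-\pi N/2}.\tag{17}$$

The following estimate shows that being just at threshold is much less likely than being beyond it.

**Lemma 2.** *Suppose that $\pi\le L^3/g$. For every $i$ and every check time $t$,*

$$\mathbb P\big(|\tilde u_i(t)-1|\le\lambda\big)\le K^{-\zeta}(\pi+1/g).\tag{18}$$

*If $R_i(t)\ge K^{-\zeta}$, this probability is at most $e^{-L^3}$.*

*Proof.* The variable $Y=Y(t)$ is a sum of $K$ independent terms in $[0,Cg/K]$. Its mean $y$ satisfies

$$e^{-t}z_0+y\ge1-K^{-2\zeta}.\tag{19}$$

Otherwise $y<1$ and $\operatorname{Var}Y\le Cg/K=o(K^{-4\zeta})$. Then $Y\le y+K^{-2\zeta}/3$ with probability at least $1/2$. Independently, $z\le z_0+K^{-2\zeta}/3$ with probability at least $cK^{-2\zeta}$. This would give $\pi\ge cK^{-2\zeta}>L^3/g$.

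It follows that $y\ge c$. For late records, $z_0=0$. For early records in (R), $t\ge h-\tau$, so $e^{-t}z_0\le e^{2\tau-h}$. For early records in (P), the initial spikes give $y\ge e^{-t}$, and (19) yields $(1+\rho)y\ge1-K^{-2\zeta}$.

If $R_i(t)\ge K^{-\zeta}$, then (19) shows that $\tilde u_i(t)\le1+\lambda$ requires

$$Y_i\le\min\{1,y\}-K^{-\zeta}/2\le y\,(1-K^{-\zeta}/2).$$

By Chernoff's bound, this has probability at most $\exp(-cK^{1-2\zeta}/g)\le e^{-L^3}$.

To prove (18), write $\tilde x_j=\tilde x_j(t-\tau)$. We have $y=(g/N)\sum_j\tilde x_j\ge c$ and $\tilde x_j\le C$. Entries below a small multiple of $1/g$ contribute at most $y/2$, and the others fall into $O(L)$ dyadic classes. So some class $S=\{j:v<\tilde x_j\le2v\}$, of relative size $\sigma=|S|/N$, has $gv\sigma\ge c/L$. Since $v\le C$ and only members of $F$ or of the record can lie in $S$,

$$\frac c{gL}\le\sigma\le\frac{C_nL}g+\frac{2\tau}\Delta,\tag{20}$$

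where the last term is absent in (P). The set $Z=\{j:\tilde x_j=0\}$ has at least $N/2$ elements.

Condition on $z_i$, and on the positions and values of the inputs of $i$ outside $S\cup Z$. Except with probability $e^{-cK}$, there remain $K'\ge K/4$ inputs. The number $B$ of these in $S$ is binomial with parameters $K'$ and $\sigma'\in[\sigma,2\sigma]$. Here $\sigma'\le1/2$, and the mean is $\mu\ge K\sigma/4$. Their contribution can be written as $(g/K)(\xi_1+\dots+\xi_B)$, with an independent sequence $\xi_k\in(v,2v]$. Condition on this sequence too.

Now $\tilde u_i(t)$ increases with $B$ in steps of at least $gv/K$. So there is an integer $k_0$ with

$$\{\tilde u_i<1-\lambda\}=\{B<k_0\},\qquad\{|\tilde u_i-1|\le\lambda\}\subset\{k_0\le B<k_0+d\},$$

where $d=1+\lfloor2\lambda K/(gv)\rfloor\le1+C\tau LK\sigma$. By (10) and (20),

$$\frac d{\sqrt\mu}\le\frac C{\sqrt{K\sigma}}+C\tau L\sqrt{K\sigma}\le K^{-2\zeta}.\tag{21}$$

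This is where $\tau\ll\sqrt{g/K}$ and $\Delta\gg K\tau^3$ are used.

If $k_0\le\mu-L\sqrt\mu$, Chernoff's bound gives $\mathbb P(B<k_0+d)\le e^{-L^2/8}$. Otherwise we use that, for $\mu-2L\sqrt\mu\le k\le K'$,

$$\frac{\mathbb P(B=k+1)}{\mathbb P(B=k)}=\frac{(K'-k)\sigma'}{(k+1)(1-\sigma')}\le1+\frac{8L}{\sqrt\mu}.$$

Each of the $d$ values from $k_0$ onward is therefore at most $e^{16}$ times as likely as each of the $\lfloor\sqrt\mu/L\rfloor$ values just below $k_0$. In both cases,

$$\mathbb P(k_0\le B<k_0+d)\le\frac{CLd}{\sqrt\mu}\,\mathbb P(B<k_0)+e^{-L^2/8}.$$

Insert (21) and remove the conditioning. Since $R_i\ge0$ and $z_i$ dominates $z$, we have $\mathbb P(\tilde u_i(t)<1-\lambda)\le\pi$. This proves (18). ∎

It remains to sum over three classes of records. Those with $\pi>L^3/g$ have total probability at most $\exp(C_nLm-L^3M/4)\le e^{-M}$, by (13) and (17). Those with $\pi\le L^3/g$ and $|Q|\ge m/L$ have total probability at most $\exp(C_nLm-L^2m)\le e^{-M}$, by (13) and Lemma 2.

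Every remaining record has $|W|=m$. By independence, (17), and (18), its probability is at most

$$K^{-\zeta m}(\pi+1/g)^me^{-\pi N/2}\le K^{-\zeta m}e^M\Big(\frac{2m}{eN}\Big)^m,$$

where we maximized over $\pi+1/g$. The last factor cancels $\binom Nm\le(eN/m)^m$ in (14), up to $2^m$. These records therefore have total probability at most

$$\exp\!\big[m\,(-\zeta L+CL/n+C_n\ln L)\big]\le e^{-M},$$

once we fix $n\ge2C/\zeta$. Thus, except with probability $3e^{-M}$, no record satisfies (16), and the induction over calm indices never fails. The conditions (16) involve neither the forcing nor the choice of initial state within (P). This proves Theorem 2. ∎

Earlier work established that synchrony is locally stable [2,3] and that irregular activity in inhibitory networks typically ends on periodic orbits [6–8]. Theorem 2 restricts that end in the regime considered here. However long the transient lasts, the activity that follows it still has a rate of order $1/g$ and is desynchronized. This separation from synchrony survives persistent forcing of size $\tau$ on every oscillator, even when the forcing is chosen with full knowledge of the network. Together with Theorem 1, it also gives a quantitative form to the observation of Ref. [2] that longer delays enlarge the basin of synchrony. For $g\tau\gg1$ and $K^{-1/2}\ll\tau\ll K^{-1/3}$, the tolerated amplitude grows as $K\tau^3$.

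Several questions remain open. The results are asymptotic in $K$ and identify exponents, so they do not certify the particular parameters simulated in Ref. [2]. They do not exclude oscillations of the population rate within the desynchronized state, or other attractors at longer delays. The nonresonance condition enters only in the last stage of the proof of Theorem 1, and we do not know whether it is necessary.

**References**

[1] R. E. Mirollo and S. H. Strogatz, SIAM J. Appl. Math. **50**, 1645 (1990).

[2] M. Timme, F. Wolf, and T. Geisel, *Coexistence of regular and irregular dynamics in complex networks of pulse-coupled oscillators*, arXiv:cond-mat/0207313 (2002).

[3] M. Timme and F. Wolf, Nonlinearity **21**, 1579 (2008); arXiv:0810.4472.

[4] C. van Vreeswijk and H. Sompolinsky, Science **274**, 1724 (1996).

[5] N. Brunel and V. Hakim, Neural Comput. **11**, 1621 (1999).

[6] R. Zillmer, R. Livi, A. Politi, and A. Torcini, Phys. Rev. E **74**, 036203 (2006).

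[7] S. Jahnke, R.-M. Memmesheimer, and M. Timme, Phys. Rev. Lett. **100**, 048102 (2008).

[8] R. Zillmer, N. Brunel, and D. Hansel, Phys. Rev. E **79**, 031909 (2009).

[9] J. Nishimura and E. J. Friedman, *Probabilistic convergence guarantees for type II pulse coupled oscillators*, arXiv:1204.3209 (2012).

[10] K. P. O'Keeffe, *Arithmetic of the sync basin for pulse-coupled oscillators*, arXiv:2609.01668 (2026).

[11] J. MacLaurin and P. Vilanova, *The kinetic limit of balanced neural networks*, arXiv:2505.18481 (2025).

[12] Á. Backhausz and B. Szegedy, Random Struct. Algorithms **53**, 389 (2018).
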